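# V-Learning over a Lossy Broadcast: A Sharp Threshold for the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

## Abstract

V-learning finds coarse correlated equilibria of Markov games without the curse of multiagents, but its output requires a random seed to reach every agent. This paper asks what survives if each agent misses a broadcast independently with probability $p$.

With one broadcast per step, and a fixed horizon and number of actions, the attainable error has a threshold of order $p^2$. Above it, a decentralized algorithm needs a number of episodes that is only polylogarithmic in the number of agents. Below it, every algorithm needs exponentially many episodes, even in one-step games with two actions per agent. The problem is also PPAD-hard there when the game is known. The algorithm rests on a bandit subroutine that chooses, in hindsight, what an agent should do when the broadcast is lost. We also treat a single broadcast per episode, and seeds of unlimited length whose bits are flipped.

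## 1 Introduction

A Markov game with $m$ agents and $A$ actions each has $A^m$ joint actions. An algorithm whose sample complexity grows at this rate suffers from *the curse of multiagents*. Jin, Liu, Wang and Yu [1] showed that V-learning avoids the curse for coarse correlated equilibria (CCE). Each agent keeps one value and one adversarial bandit per state and step, and trains on her own. Communication is needed only at execution, when a broadcast seed tells the agents which training episodes to replay.

This step assumes that nobody misses the broadcast. In a large population somebody will, and an equilibrium need not survive. Suppose that $m-1$ agents are paid for agreeing and follow a common fair coin. The last agent may take a sure reward of $3/4$ or a bet that pays $1$ if the others are unanimous, and she takes the bet. This is an exact CCE. Now let each agent miss the coin with probability $p\gg 1/m$. Whatever the uninformed agents do, one side of the coin almost never produces unanimity, and the last agent has constant regret.

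We therefore ask:

> **How accurate an equilibrium can be learned without the curse of multiagents, if each agent misses the seed with probability $p$?**

There are two natural guesses. One is an error of order $p$, obtained by fixing a default action and playing it with probability $p$ throughout training. The other is zero, since Nash equilibria need no seed, and a good default might be learned along with the policy. Neither is correct: the answer is of order $p^2$.

**Table 1.** Thresholds for the CCE error. Here $H$ is the horizon and $S$ is the number of states. The lower bounds hold with $H=S=1$ and $A=2$.

| Broadcast | Polynomially many episodes suffice above | Exponentially many are needed below |
|---|---|---|
| At each step, lost with probability $p$ | $O(H^2Ap^2)$ | $\Omega(p^2)$ |
| Once per episode, lost with probability $p$ | $O(H^2A(Sp)^{2/5})$ | $\Omega(p^2)$ |
| Uniform seed of any length, bits flipped with probability $p$ | not studied | some $\epsilon(p)>0$ |

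The algorithm keeps several candidate defaults. It gives one up only after outperforming it by enough to insure against needing it later. The lower bound uses the fact that defaults cannot depend on the seed. We construct a game that reads the defaults from the agents' play and forces them to encode a fixed point that is hard to find.

### 1.1 Related work

**Markov games.** Variants of V-learning were developed concurrently in [2, 3]. Algorithms that avoid the curse and output Markov policies followed in [4, 5]. All of these assume perfectly shared randomness at execution. Our exploration scheme is adapted from the SPoCMAR algorithm of Daskalakis, Golowich and Zhang [4].

**Restricted correlation.** The closest work is by Foster, Golowich and Kakade [6]. They prove hardness for CCE that mix few product policies, which amounts to a short but reliable seed. Our seed is unlimited but unreliable. Other recent work reveals to each agent her whole policy in advance [7], or requires recommendations to have no informational value [8]. We know of no earlier bounds on learning equilibria under seed loss.

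**Imperfectly shared randomness.** The difficulty of agreeing on a bit from noisy copies of a source is classical [9, 10]. We use those tools in Section 5.

**Fixed points.** Our hidden path, surrounded by a layer that flows backward, follows Hirsch, Papadimitriou and Vavasis [11]. Placing its vertices at codewords is due to Rubinstein [12]. Splitting a signal into two copies, at least one of them Boolean, is the purification idea of Deligkas, Fearnley, Hollender and Melissourgos [13].

**Online learning.** Spending an accumulated lead over one comparator is an idea from [14, 15]. There the protected comparator is fixed in advance. Our subroutine must instead name, at the end, an action that had probability at least $p$ in every round.

## 2 Preliminaries

An episodic Markov game has $m$ agents, horizon $H$, $S$ states and an initial state $s_1$. Each agent has at most $A$ actions. At step $h$, the joint action $\mathbf a$ in state $s$ gives agent $i$ the reward $r_{i,h}(s,\mathbf a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot\mid s,\mathbf a)$. We write $\mathbb P_hV(s,\mathbf a)$ for the expected value of $V$ at the next state, and $\mathbb D_\pi Q(s)$ for the expectation of $Q(s,\mathbf a)$ under $\mathbf a\sim\pi(\cdot\mid s)$.

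**Value functions.** Let $V^\pi_{i,1}(s_1)$ be the expected return of agent $i$ under a joint policy $\pi$. Let $V^{\dagger,\pi_{-i}}_{i,1}(s_1)$ be the best return she can obtain by a history-dependent policy that is independent of the randomness in $\pi$. For Markov $\pi$ we use the same notation at every step and state. As in [1], $\pi$ is an *$\epsilon$-CCE* if

$$\mathrm{Gap}(\pi):=\max_i\big(V^{\dagger,\pi_{-i}}_{i,1}-V^\pi_{i,1}\big)(s_1)\le\epsilon .$$

**Lossy broadcast.** At each step a device draws a message and sends it to all agents. The learner chooses the law of the messages, and their length is unrestricted. Each message fails to reach each agent with probability $p\in(0,1/2]$, independently of everything else. An agent acts on the history, the messages she has received, and her private coins.

### 2.1 Learning objective

**Definition 1.** A joint policy is *$p$-implementable* if it can be executed in this way.

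The goal is to learn a $p$-implementable $\epsilon$-CCE from episodes of an unknown game, with $p$ known. Every Nash equilibrium is $p$-implementable, so a solution exists for every $\epsilon\ge0$.

## 3 V-Learning with Defaults

### 3.1 Training algorithm

Like V-learning, our algorithm uses an adversarial bandit algorithm ADV_BANDIT as a black box. In round $t$ an adaptive adversary chooses gains $g_t\in[0,1]^A$. The algorithm draws $b_t$ from a distribution $z_t$ and sees a number in $[0,1]$ with conditional mean $g_t(b_t)$.

Algorithm 1 wraps this black box and maintains a set $L$ of candidate defaults. For a failure probability $\delta$ and a large absolute constant $C_0$, set

$$\iota=\log(2AT/\delta),\qquad W=C_0\big(\sqrt{T\iota/p}+\iota/p\big),\qquad \Gamma=3(pT+W).$$

**Algorithm 1 (Bandit with a default).**

1. If $pA\le1/8$, let $L$ contain all actions. Otherwise let $L$ contain one arbitrary action. Set $\hat R=0$.
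2. For $t=1,\dots,T$:
   - Obtain $z_t$ and $b_t\sim z_t$ from ADV_BANDIT. Set $x_t=(z_t+2p\mathbf 1_L)/(1+2p|L|)$.
   - Toss a fair coin. On heads play $a_t=b_t$, and on tails play $a_t\sim 2x_t-z_t$. Observe the gain $\tilde g_t$. Report $\tilde g_t$ to ADV_BANDIT on heads, and $0$ on tails.
   - For each $b\in L$, add $\tilde g_t\,(\mathbf 1\{a_t=b\}/x_t(b)-1)$ to $\hat R(b)$.
   - If $t<T$, then while $|L|\ge2$ and some $b\in L$ has $\hat R(b)\le-\Gamma$, remove $b$. Restart ADV_BANDIT if $L$ has changed.
3. Return $x_1,\dots,x_T$ and any default $d\in L$.

Since $2p|L|\le1$, the vector $2x_t-z_t$ is a distribution, and $a_t\sim x_t$.

Algorithm 2 runs this subroutine at the step-state pairs that the agents know how to reach. Its parameters $T,q,N_0$ are set in Appendix B.

**Algorithm 2 (V-learning with defaults).** Start with $\mathcal K=\emptyset$ and repeat the following phase.

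1. Set $V_{i,H+1}=0$. For $h=H,\dots,1$ and each state $s$:
   - If $(h,s)\notin\mathcal K$, set $V_{i,h}(s)=H-h+1$, and let $\pi_h(\cdot\mid s)$ be a fixed pure joint action.
   - Otherwise, run the policy stored for $(h,s)$ up to step $h$, repeatedly, until $s_h=s$ has occurred $T$ times. On these visits each agent runs a fresh copy of Algorithm 1 with gain $(r_{i,h}+V_{i,h+1}(s_{h+1}))/H$. She sets $V_{i,h}(s)$ to the average of $r_{i,h}+V_{i,h+1}(s_{h+1})$. Set
     $$\pi_h(\cdot\mid s)=\frac1T\sum_{t=1}^T x_{1,t}\times\dots\times x_{m,t}. \tag{1}$$
2. Run $\pi$ for $N_0$ episodes. If some $(h,s)\notin\mathcal K$ is visited at least $2qN_0$ times, add the first such pair to $\mathcal K$ and store $\pi$ for it. Otherwise output $\pi$.

### 3.2 Output policy

**Definition 2.** A Markov policy of the form (1) is *$p$-anchored* if, at each $(h,s)$, each agent $i$ has an action $d_i$ with $x_{i,t}(d_i)\ge p$ for all $t$.

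Such a policy is $p$-implementable. At each step the device broadcasts a fresh uniform $t\in[T]$. An agent who misses it plays $d_i$. An agent who receives it samples from

$$(x_{i,t}-p\,\mathbf 1_{d_i})/(1-p). \tag{2}$$

Given $t$, the actions are independent with laws $x_{i,t}$, so the joint action has exactly the law (1).

Algorithm 2 executes its stored policies in the same way. Its control flow depends only on the observed states. Training is therefore decentralized and needs no reliable channel.

### 3.3 Guarantees

**Assumption 1.** For all $T$ and $\delta$, with probability at least $1-\delta$, ADV_BANDIT satisfies $\max_a\sum_{u\le t}(g_u(a)-\langle z_u,g_u\rangle)=O(\iota\sqrt{At})$ for all $t\le T$.

The implicit-exploration algorithm of Neu [16] has this property. The version with noisy feedback is the FTRL algorithm of [1] with unit weights.

**Theorem 3.** Algorithm 1 always has $x_t(d)\ge p$ for all $t$. Under Assumption 1, with probability at least $1-\delta$,

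$$\max_a\sum_{t=1}^T\big(g_t(a)-\langle x_t,g_t\rangle\big)\le16Ap^2T+O(A\iota\sqrt T).$$

The reason for the square is as follows. Keeping probability $p$ on an action costs about $p$ times the agent's lead over that action. She drops the action when her lead reaches about $3pT$, having paid $O(p^2T)$. This lead then absorbs the $O(pT)$ that a poor default can cost her later.

**Theorem 4.** Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 stops within $\tilde O(H^8S^3A^2/\epsilon^3)$ episodes and outputs a $p$-anchored policy with

$$\mathrm{Gap}(\pi)\le\epsilon+16H^2Ap^2 .$$

The notation $\tilde O$ hides factors polylogarithmic in $m,H,S,A,1/\epsilon$ and $1/\delta$. The polynomial is larger than that of V-learning, and we have not optimized it. For $H=1$, one run of Algorithm 1 suffices, which takes $\tilde O(A^2/\epsilon^2)$ episodes.

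## 4 Lower Bounds

The lower bounds allow a centralized learner who chooses every joint action in training and sees all rewards. Only her output must be implementable.

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. Let $p\in(0,1/2]$ and $m\ge C\log(1/p)/p$. Suppose a learner uses at most $K$ episodes and, on every $m$-agent game with $H=S=1$ and $A=2$, outputs a $p$-implementable $cp^2$-CCE with probability at least $1/2$. Then

$$K\ge\exp\big(c\,mp/\log(1/p)\big).$$

Appending steps without rewards extends this to every horizon. For fixed $H$ and $A\ge2$, Theorems 4 and 5 therefore locate the threshold up to a constant factor. The lower bound also covers correlated equilibria, since they are CCE.

The two factors of $p$ have separate sources. To expose a group's defaults, the game must push its dissenting minority below a fraction of order $p$. The reward used for this must itself be of order $p$ or less, or it would give the agents enough of a lead to hide their defaults.

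The same threshold holds computationally.

**Theorem 6.** Fix a rational $p\in(0,1/2]$. Given a one-step game with two actions per agent, in which each reward depends on $O(\log(1/p)/p)$ agents, it is PPAD-hard to compute a $p$-implementable $cp^2$-CCE. The output is an explicit list of messages, their probabilities and the agents' strategies.

## 5 Other Broadcast Models

### 5.1 One broadcast per episode

In [1] the seed is sent once, so an agent who misses it is uninformed for the whole episode. Theorem 5 applies unchanged. The upper bound needs a further argument, because a deviator may learn who is uninformed.

**Theorem 7.** Suppose $\gamma:=(Sp)^{1/5}\le1/2$. Run Algorithm 2 with $\gamma$ in place of $p$ in Algorithm 1. Execute its output by sending all $H$ indices in one broadcast, which each agent misses with probability $p$. Informed agents follow (2), and the others play their defaults. With probability at least $1-\delta$, the resulting policy has gap at most

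$$\epsilon+18H^2A(Sp)^{2/5}.$$

The tolerable loss rate is thus still independent of the number of agents.

### 5.2 Flipped bits

Suppose instead that the seed is a uniform binary string whose length the learner chooses. Each agent reads her own copy, in which every bit is flipped independently with probability $p$. A longer seed does not overcome this noise.

**Theorem 8.** For every $p\in(0,1/2)$ there are $\epsilon(p),c(p)>0$ such that the following holds for all large $m$. In games with $H=S=1$ and $A=2$, learning an $\epsilon(p)$-CCE that can be executed from such copies, with success probability $1/2$, requires $e^{c(p)m}$ episodes.

## 6 Conclusion

Breaking the curse of multiagents depends on how reliably randomness is shared. With one lossy broadcast per step, and fixed $H$ and $A$, it can be broken down to an error of order $p^2$ and no further. We have not determined how the threshold depends on $H$ and $A$. For one broadcast per episode and $H\ge2$, we place the exponent of $p$ only between $2/5$ and $2$. For flipped bits, we prove only that the threshold is positive.

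## References

[1] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

[2] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

[3] W. Mao, T. Başar. Provably efficient reinforcement learning in decentralized general-sum Markov games. *Dynamic Games and Applications*, 2023.

[4] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.

[5] Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606, 2023.

[6] D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.

[7] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

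[8] I. Anagnostides, W. Zheng. Algorithmic collusion and the complexity of information-value-free equilibria. arXiv:2609.22757, 2026.

[9] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Applied Mathematics*, 1975.

[10] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Mathematics*, 2006.

[11] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[12] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[13] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.

[14] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

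[15] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

[16] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A. Basic Lemmas

Besides standard concentration inequalities, we use three published results. None is needed for Theorems 3–5.

**Lemma 9 (Pure-Circuit [13]).** Consider a circuit, possibly with cycles, in which each node is the output of exactly one operation. It is PPAD-hard to assign values in $\{0,1,\bot\}$ to the nodes so that all operations are satisfied, where:

- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Lemma 10 (Tensorization [9]).** Let $(X_i,Y_i)$ be independent pairs of finite random variables. Suppose $\mathrm{Var}(\mathbb E[\phi(Y_i)\mid X_i])\le\kappa\,\mathrm{Var}(\phi(Y_i))$ for all $i$ and $\phi$. Then $\mathrm{Var}(\mathbb E[f(Y)\mid X])\le\kappa\,\mathrm{Var}(f(Y))$ for every function $f$ of the whole vector $Y$.

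**Lemma 11 (Hypercontractivity [17] and its reverse [10]).** Let $\omega$ be a uniform binary string. Let $y$ be a copy with each bit flipped independently with probability $p\in(0,1/2)$, and put $\lambda=1-2p$. For all $[0,1]$-valued functions $f,g$,

$$(\mathbb Ef\,\mathbb Eg)^{1/(1-\lambda)}\le\mathbb E[f(y)g(\omega)]\le(\mathbb Ef\,\mathbb Eg)^{1/(1+\lambda)}.$$

This follows from the usual two-function bounds $\|f\|_{1\mp\lambda}\|g\|_{1\mp\lambda}$, because $u^{1+\lambda}\le u\le u^{1-\lambda}$ on $[0,1]$.

## Appendix B. Proof for V-Learning with Defaults

We prove Theorem 4 from Theorem 3, which is proved in Appendix E.

Set $\kappa=\epsilon/(6H^2)$ and $q=\epsilon/(6SH^2)$. Every phase but the last enlarges $\mathcal K$, so there are at most $SH+1$ phases. Choose $T=\tilde O(A^2/\kappa^2)$ and $N_0=\tilde O(1/q)$ large enough. By a union bound, with probability $1-\delta$ the following hold in every phase, where $Q_{i,h}=r_{i,h}+\mathbb P_hV_{i,h+1}$.

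- **(a)** For $(h,s)\in\mathcal K$ and all $i$, we have $\max_a\mathbb D_{a\times\pi_{-i,h}}Q_{i,h}(s)\le\mathbb D_{\pi_h}Q_{i,h}(s)+H(16Ap^2+\kappa)$. This is Theorem 3 with $g_t(a)=\mathbb D_{a\times x_{-i,t}}Q_{i,h}(s)/H$.
- **(b)** For $(h,s)\in\mathcal K$ and all $i$, we have $|V_{i,h}(s)-\mathbb D_{\pi_h}Q_{i,h}(s)|\le H\kappa$, by Azuma's inequality.
- **(c)** Step 2 adds only pairs that $\pi$ visits with probability at least $q$. It outputs $\pi$ only if every pair outside $\mathcal K$ has visit probability at most $3q$. Collecting $T$ visits takes $O(T/q)$ episodes. These are Chernoff bounds.

**Optimism.** Since $\pi$ is Markov, its best-response values satisfy the Bellman optimality equation. Backward induction gives

$$V^{\dagger,\pi_{-i}}_{i,h}(s)\le V_{i,h}(s)+(H-h+1)\,H(16Ap^2+2\kappa).$$

The induction step uses (a) and (b) on $\mathcal K$, and the value $V_{i,h}(s)=H-h+1$ off $\mathcal K$.

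**Evaluation.** On $\mathcal K$, (b) gives $V_{i,h}-V^\pi_{i,h}\le H\kappa+\mathbb D_{\pi_h}\mathbb P_h(V_{i,h+1}-V^\pi_{i,h+1})$. Off $\mathcal K$ the difference is at most $H$. By (c), the output policy leaves $\mathcal K$ with probability at most $3qSH$. Unrolling until the first exit gives

$$V_{i,1}(s_1)-V^\pi_{i,1}(s_1)\le H^2\kappa+3qSH^2 .$$

Hence $\mathrm{Gap}(\pi)\le16H^2Ap^2+3H^2\kappa+3qSH^2=16H^2Ap^2+\epsilon$. The policy is $p$-anchored by Theorem 3. The number of episodes is

$$O\big(SH(SHT/q+N_0)\big)=\tilde O(H^8S^3A^2/\epsilon^3).\qquad\blacksquare$$

## Appendix C. Proofs for the Lower Bounds

We first construct a search problem that needs exponentially many queries. We then build a game whose implementable CCE solve it.

### C.1 A hidden path

On $[0,1]^n$ use the norm $\|z\|=\frac1n\sum_j|z_j|$. For a nonempty $X\subseteq\{0,1\}^n$, let $\mathrm{box}(X)$ be the set of $z\in[0,1]^n$ such that $z_j=b$ whenever all members of $X$ have $j$th bit $b$.

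Let $N=\lceil e^{n/20000}\rceil$, and draw $c^0,\dots,c^N\in\{0,1\}^n$ independently and uniformly. For $0\le t<N$, put $B_t=\mathrm{box}\{c^t,c^{t+1}\}$, and let $d_t(z)$ be the distance from $z$ to $B_t$.

Call the sequence *separated* if, for all disjoint nonempty index sets $I,I'$ with $|I|+|I'|\le6$, the boxes of the corresponding codewords are at distance at least $1/64$. A given coordinate is constant on $I$, and equal to the opposite constant on $I'$, with probability at least $1/32$. By Hoeffding's inequality, separation fails with probability at most $(2N+3)^6e^{-n/2048}=o(1)$.

Let $\rho=2^{-10}$ and define

$$\sigma(z)=\max\{\,t+2-d_t(z)/\rho\ :\ d_t(z)\le5\rho\,\}. \tag{3}$$

The *label* $\ell(z)$ is $\lfloor\sigma(z)\rfloor$ clipped to $[0,N]$. It is $0$ if the set in (3) is empty. Call $z$ *stable* if

$$z\in\mathrm{box}\{c^{\ell(y)}:\|y-z\|\le\rho/4\}.$$

**Lemma 12.** If the sequence is separated, every stable point lies in $B_{N-1}$.

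*Proof.* Let $z$ be stable, and let $y$ range over points within $\rho/4$ of $z$. Only indices in $J=\{t:d_t(z)\le6\rho\}$ can enter (3) at $y$. If $J$ were empty, all labels would be $0$, giving $z=c^0\in B_0$, a contradiction.

Let $t=\min J$. Since $12\rho<1/64$, separation gives $J\subseteq\{t,t+1\}$. Let $d=\min_{u\in J}d_u(z)$.

*Case 1: $d>3.75\rho$.* Then $d_u(y)>3.5\rho$ for $u\in J$. So $\sigma(y)\in[t-3,t-\frac12)$ whenever it is defined, and all labels lie in $\{0,t-3,t-2,t-1\}\cap[0,N]$. If $t=0$, then $z=c^0$ and $d=0$, a contradiction. If $t\ge1$, these at most four labels avoid $t$ and $t+1$. Stability and separation then give $d_t(z)\ge1/64>6\rho$, again a contradiction.

*Case 2: $d\le3.75\rho$.* The index attaining $d$ has distance at most $4\rho$ from $y$, so it contributes at least $t-2$ to (3). An index of $J$ excluded by the cutoff would contribute less than $t-2$. Therefore

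$$\sigma(y)=\max_{u\in J}\big(u+2-d_u(y)/\rho\big),$$

which varies by at most $1/2$ over the neighborhood. So all labels lie in $\{k,k+1\}$ for some $0\le k<N$, and $z\in B_k$. But then $\sigma(z)\ge k+2$, so $\ell(z)\ge\min\{k+2,N\}$. Since $\ell(z)\le k+1$, we get $k=N-1$. $\blacksquare$

**Lemma 13.** An algorithm that makes $K\le(N-3)/2$ queries to the map $y\mapsto c^{\ell(y)}$ outputs a point of $B_{N-1}$ with probability $o(1)$.

*Proof.* Treat the output as query $K+1$. Consider a modified run in which query $k$ is answered with (3) restricted to $t<2k$. That answer depends only on $c^0,\dots,c^{2k+1}$. So the $k$th query $y_k$ of the modified run is independent of $B_t$ for each $t\ge2k$.

Given $y_k$, the distance $d_t(y_k)$ is then an average of $n$ independent $[0,1]$-valued variables, each of mean $1/4$. It is at most $1/8$ with probability at most $e^{-n/32}$. Outside an event of probability $N^2e^{-n/32}=o(1)$, this happens for no $k$ and no $t\ge2k$. In that case the modified run equals the true run, and the output is not in $B_{N-1}$. $\blacksquare$

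### C.2 Gates

Fix $\beta=2^{-13}$, $D=16$ and $\eta=\beta/(8(D+1))$. Set

$$\theta=\frac p4,\qquad\tau=\frac{\eta\theta}2,\qquad\xi=\frac{\eta\tau\theta}3=\frac{\eta^2p^2}{96},\qquad M=\Big\lceil\frac{16}p\ln\frac1{\beta\xi}\Big\rceil.$$

A *gate* is a group of $M$ agents with actions $\{0,1\}$. It has a bit $b$ and a *trigger* $E$, which is an event determined by the actions of agents outside the gate. A member earns

- $1$ if $E$ occurs and she plays $b$;
- $\tau$ if $E$ does not occur and she plays $1-b$;
- $0$ otherwise.

The gate *shows* a bit if at least a $1-\theta$ fraction of its members play that bit.

**Lemma 14.** In a $p$-implementable $\epsilon$-CCE with $\epsilon\le\xi$, every gate has these properties.

- **(P1)** It shows $b$ with probability at least $\Pr(E)-\eta$.
- **(P2)** If $\Pr(E)\le\xi$, it shows $1-b$ with probability at least $1-\eta$.
- **(P3)** It has a *type* $b^*\in\{0,1\}$, determined by the policy alone, such that it shows $1-b^*$ with probability at most $\beta\xi$.

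*Proof.* Let $Y$ be the fraction of members who play $b$. Average over the members the CCE inequalities for deviating to $b$ and to $1-b$:

$$\mathbb E[(1-Y)\mathbf 1_E]\le\tau+\epsilon,\qquad\tau\,\mathbb E[Y]\le\epsilon+(1+\tau)\,\mathbb E[Y\mathbf 1_E]. \tag{4}$$

By Markov's inequality, the first gives $\Pr(E\text{ and }1-Y>\theta)\le2\tau/\theta=\eta$, which proves (P1). If $\Pr(E)\le\xi$, the second gives $\Pr(Y>\theta)\le3\xi/(\tau\theta)=\eta$, which proves (P2).

For (P3), let $b^*$ be a bit that members who miss the broadcast play with average probability at least $1/2$. The number of members who miss the broadcast and play $b^*$ is a sum of independent indicators, with mean at least $pM/2$. Showing $1-b^*$ requires this number to be at most $pM/4$. By the Chernoff bound, that has probability at most $e^{-pM/16}\le\beta\xi$. $\blacksquare$

### C.3 The game

For each $j\in[n]$, take a complete binary tree of gates of depth $D$. Each internal gate $u$ has one child for each $b\in\{0,1\}$. That child has bit $b$ and trigger "$u$ shows $b$".

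Let $Z_j$ be the fraction of leaves of tree $j$ that show $1$. Call the joint action *legible* if at most a $\beta$ fraction of all leaves show neither bit. The root of tree $j$ has bit $1$ and trigger

$$E_j=\{\text{the joint action is legible and }c^{\ell(Z)}_j=1\}.$$

Given a policy, let $z^*_j$ be the average type of the leaves of tree $j$.

**Lemma 15.** If all gates satisfy (P1)–(P3) for some $\xi\le\eta$, then $z^*$ is stable.

*Proof.* **Propagation.** Suppose an internal gate shows $b$ with probability $v>\xi$. By (P3) its type is $b$, so it shows $1-b$ with probability at most $\xi$. Both children then show $b$ with probability at least $v-\eta$, one by (P1) and the other by (P2). Iterating, if $v\ge1/4$, every leaf below the gate shows $b$ with probability at least $v-D\eta$ and has type $b$.

**Legibility.** By (P3) and (P2), every internal gate has a child that shows a fixed bit with probability at least $1-\eta$. Walk down from a root, always moving to the other child. By propagation, every leaf of that tree, except the one reached, shows a fixed bit with probability at least $1-(D+1)\eta$.

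The expected fraction of leaves showing neither bit is therefore at most $2^{-D}+(D+1)\eta=\beta/4$. So the joint action is legible with probability at least $3/4$.

**Decoding.** Let $\mathcal W$ be the event that more than a $\beta$ fraction of all leaves show the opposite of their type. By (P3) and Markov's inequality, $\Pr(\mathcal W)\le\xi$. If the joint action is legible and $\mathcal W$ does not occur, then $\|Z-z^*\|\le2\beta=\rho/4$.

Now suppose that $c^{\ell(y)}_j=b$ for all $y$ within $\rho/4$ of $z^*$.

- If $b=0$, then $E_j\subseteq\mathcal W$. By (P2), the root shows $0$ with probability at least $1-\eta$.
- If $b=1$, then $\Pr(E_j)\ge3/4-\xi$. By (P1), the root shows $1$ with probability at least $1/2$.

In both cases propagation gives every leaf of tree $j$ the type $b$. Hence $z_j^*=b$, as stability requires. $\blacksquare$

**Proof of Theorem 5.** Take $n=\lfloor m/(2^{D+1}M)\rfloor=\Omega(mp/\log(1/p))$, and give the unused agents reward $0$. The constant $C$ makes $n$ large. All rewards in an episode can be computed from one query, at the point $Z$.

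Suppose a learner outputs a $p$-implementable $\xi$-CCE with probability at least $1/2$ on every game. Its output determines $z^*$ without further queries. By Lemmas 14, 15 and 12, we have $z^*\in B_{N-1}$ with probability at least $1/2-o(1)$. Lemma 13 then forces $K>(N-3)/2$. Since $\xi$ is an absolute constant times $p^2$, the theorem follows. $\blacksquare$

**Proof of Theorem 6.** To *boost* a gate $u$, attach a gate $v$ with bit $0$ and trigger "$u$ shows $0$". Then attach a gate $w$ with bit $1$ and trigger "$v$ shows $1$". If $u$ shows $b$ with probability at least $1/4$, then $w$ shows $b$ with probability at least $1-2\eta$:

- For $b=0$, (P1) and (P3) give $v$ the type $0$, and (P2) applies to $w$.
- For $b=1$, the gate $u$ has type $1$. So (P2) applies to $v$, and then (P1) applies to $w$.

Represent each node of a Pure-Circuit instance by the last gate of a booster. Give the node the value $b$ if this gate shows $b$ with probability at least $3/4$, and $\bot$ if there is no such $b$. These probabilities are computable in polynomial time from the policy.

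For NOR, boost a gate with bit $1$ and trigger "both inputs show $0$". If both inputs have value $0$, the trigger has probability at least $1/2$, and (P1) makes the output $1$. If some input has value $1$, the trigger has probability at most $\xi$ by (P3), and (P2) makes the output $0$.

For PURIFY, give the input two children as in Section C.3 and boost each. The propagation and legibility steps of Lemma 15 give the two required properties.

Each reward depends on at most $2M+1$ agents, so for fixed $p$ the game has polynomial size. Lemma 9 completes the proof. $\blacksquare$

## Appendix D. Proofs for Other Broadcast Models

**Proof of Theorem 7.** Let $\pi$ be the $\gamma$-anchored output, and note that $\gamma\ge p$. Let $F$ be the set of agents who miss the broadcast. Conditional on $F$, the executed policy $\pi^F$ is Markov.

Fix $h,s$ and the index $t$. The pairs $(\mathbf 1\{i\in F\},a_i)$ are independent across agents, and $a_i\sim x_{i,t}$. If $\phi(a_i)$ has mean zero, its conditional mean is $\phi(d_i)$ when $i\in F$, and $-p\phi(d_i)/(1-p)$ otherwise. The variance of this conditional mean is

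$$\frac{p\,\phi(d_i)^2}{1-p}\le\frac{2p}\gamma\,\mathbb E[\phi(a_i)^2].$$

Apply Lemma 10, and then average over $t$. For any $[0,H]$-valued function $f$ of the joint action,

$$\mathbb E_F\Big[\big(\mathbb D_{\pi_h^F}f(s)-\mathbb D_{\pi_h}f(s)\big)^2\Big]\le\frac{H^2}4\cdot\frac{2p}\gamma. \tag{5}$$

Fix an agent $i$, and define

$$e_h(F)=\max_{s,a}\Big|\big(\mathbb D_{a\times\pi^F_{-i,h}}-\mathbb D_{a\times\pi_{-i,h}}\big)\big(r_{i,h}+\mathbb P_hV^{\dagger,\pi_{-i}}_{i,h+1}\big)(s)\Big|.$$

Backward induction gives $V^{\dagger,\pi^F_{-i}}_{i,1}\le V^{\dagger,\pi_{-i}}_{i,1}+\sum_he_h(F)$. Bounding the squared maximum by a sum of $SA$ squares, (5) gives $\mathbb E\,e_h(F)\le\frac H2\sqrt{2SAp/\gamma}$. The same argument with $r_{i,h}+\mathbb P_hV^\pi_{i,h+1}$ gives $\mathbb E|V^{\pi^F}_{i,1}-V^\pi_{i,1}|\le\frac{H^2}2\sqrt{2SAp/\gamma}$.

Revealing $F$ can only help a deviator. By Theorem 4, the executed policy therefore has gap at most

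$$\epsilon+16H^2A\gamma^2+H^2\sqrt{2SAp/\gamma}\le\epsilon+18H^2A(Sp)^{2/5}.\qquad\blacksquare$$

**Proof of Theorem 8.** We modify the gates so that (P1)–(P3) hold in this model. Put $\lambda=1-2p$. We will choose $\theta>0$ small, and constants in $O(\cdot)$ depend only on $p$. Set

$$\tau=\eta\theta/4,\qquad\xi=\eta\tau\theta/6,\qquad M=\lceil\theta^{-3}\rceil,\qquad\epsilon=\theta^3 .$$

For small $\theta$ we have $\epsilon\le\xi$. Then (4) gives (P1) and (P2) in any $\epsilon$-CCE, with $\eta/2$ in place of $\eta$.

*A weak form of (P3).* Let $b^*$ be a bit that the gate's members play with average probability at least $1/2$. Let $f(y)$ be their average probability of playing $b^*$ on reading $y$. Let $G$ be the set of seeds $\omega$ with $\mathbb E[f(y)\mid\omega]\le2\theta$. The lower bound of Lemma 11 gives

$$(\Pr(G)/2)^{1/(2p)}\le\mathbb E[f(y)\mathbf 1_G(\omega)]\le2\theta.$$

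Given a seed outside $G$, the members act independently, and Chebyshev's inequality bounds the probability of showing $1-b^*$ by $\theta$. So the gate shows $1-b^*$ with probability $O(\theta^{2p})$.

*Filters.* Choose an integer $k$ with $2p\lambda^{-k}\ge3$, and let $\tau'=\eta/(4k)$. To filter an event $E_0$, add agents $l=1,\dots,k$. Let $E_l$ be the event that agent $l$ plays $1$. She earns $1$ for playing $1$ when $E_{l-1}$ occurs, $\tau'$ for playing $0$ when it does not, and $0$ otherwise. Write $q_l=\Pr(E_l)$.

The first inequality of (4) gives $q_l\ge q_{l-1}-2\tau'$ once $\epsilon\le\tau'$. Hence $q_k\ge q_0-\eta/2$.

The events $E_l$ and $E_{l-1}$ are independent given $\omega$. So the second inequality of (4) and the upper bound of Lemma 11 give

$$\tau'q_l\le\epsilon+2(q_lq_{l-1})^{1/(1+\lambda)}.$$

One of the two terms on the right is at least $\tau'q_l/2$, which yields $q_l=O(\theta^3+q_{l-1}^{1/\lambda})$. By the choice of $k$, if $q_0=O(\theta^{2p})$ then $q_k=O(\theta^3)$. For small $\theta$ this is at most $\beta\xi=\beta\eta^2\theta^2/24$.

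*Conclusion.* For every gate and bit, filter the event that the gate shows that bit. Redefine "shows" to mean the final event $E_k$ of the filter. Then (P1)–(P3) hold. The proof of Lemma 15 does not require the two showing events to be disjoint, so it applies. Each gate and its filters use a number of agents that depends only on $p$. The proof of Theorem 5 now gives the result, with $n$ proportional to $m$. $\blacksquare$

## Appendix E. Adversarial Bandit with a Default Action

**Proof of Theorem 3.** Let $L_t$ be the set used in round $t$. These sets are decreasing and all contain $d$. Since $2p|L_t|\le1$, we have $x_t(b)\ge p$ for all $b\in L_t$, which proves the first claim.

Define

$$\Delta_t(a)=g_t(a)-\langle x_t,g_t\rangle,\qquad R_t(a)=\sum_{u\le t}\Delta_u(a).$$

We must bound $R_T(a)$ for every $a$.

**The basic inequality.** Since $\langle x_t,\Delta_t\rangle=0$, the definition of $x_t$ gives

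$$\langle z_t,\Delta_t\rangle=-2p\sum_{b\in L_t}\Delta_t(b).$$

ADV_BANDIT faces the gains $g_t/2$ and is started at most $A$ times. By Assumption 1 and Cauchy–Schwarz, with probability $1-\delta/2$ its regret for the gains $g_t$ over any consecutive runs is at most some $\mathcal E=O(A\iota\sqrt T)$. Its regret against $a$ in round $t$ equals $\Delta_t(a)-\langle z_t,\Delta_t\rangle$.

Call $0$, $T$ and the rounds followed by a restart *breakpoints*. For breakpoints $u<v$ and all $a$, we obtain

$$R_v(a)-R_u(a)\le\mathcal E-2p\sum_{t=u+1}^v\sum_{b\in L_t}\Delta_t(b). \tag{6}$$

If $pA>1/8$, then $|L_t|=1$, and (6) gives $R_T(a)\le\mathcal E+2pT\le\mathcal E+16Ap^2T$. From now on assume $2pA\le1/4$.

**Estimation.** While $b\in L_t$, the increment of $\hat R(b)$ has conditional mean $\Delta_t(b)$. Its absolute value and its conditional second moment are at most $1/p$. By Freedman's inequality, with probability $1-\delta/2$, we have $|\hat R(b)-R_t(b)|\le W$ after every round $t$ with $b\in L_t$.

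Put $B=\Gamma+2W$, and note that $W\ge1\ge|\Delta_t(b)|$. The removal rule gives

$$R_t(b)\ge-B\quad\text{if }b\in L_t\text{ and }|L_t|\ge2, \tag{7}$$

$$R_t(b)\le W-\Gamma\quad\text{if }b\text{ is removed after round }t. \tag{8}$$

Let $t_b$ be the last round with $b\in L_t$. If $v\ge1$ is a breakpoint with $|L_v|\ge2$, then (6) and (7) give, for every $a$,

$$R_v(a)\le\mathcal E-2p\sum_bR_{\min\{v,t_b\}}(b)\le\mathcal E+2pAB. \tag{9}$$

**Actions that are never removed.** For $b\ne d$, both $b$ and $d$ belong to $L_{t_b}$, so $R_{t_b}(b)\ge-B$ by (7). Thus (6) gives

$$R_T(d)\le\mathcal E+2pAB-2pR_T(d),$$

and so $R_T(d)\le\mathcal E+2pAB$. If some $a\ne d$ is never removed, then $|L_T|\ge2$, and (9) gives the same bound for $a$.

**Actions that are removed.** Suppose $a$ is removed after round $u$. Then $u$ is a breakpoint and $|L_u|\ge2$. Apply (6) from $u$ to $T$. The action $d$ contributes at most $2pT$ to the right side. By (9) and (7), each other $b\in L_{u+1}$ contributes

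$$2p\big(R_u(b)-R_{t_b}(b)\big)\le2p(\mathcal E+2pAB+B).$$

Using (8), then $2pA\le1/4$, and finally $\Gamma=3(pT+W)$,

$$\begin{aligned}R_T(a)&\le W-\Gamma+\mathcal E+2pT+\tfrac14\big(\mathcal E+\tfrac54B\big)\\&=\tfrac54\mathcal E+2pT+\tfrac{13}8W-\tfrac{11}{16}\Gamma\ \le\ \tfrac54\mathcal E .\end{aligned}$$

In all cases $R_T(a)\le\frac54\mathcal E+2pAB$. Finally,

$$2pAB=6Ap^2T+10pAW=6Ap^2T+O(A\iota\sqrt T).\qquad\blacksquare$$
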